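# A Short Proof of the Limit Law for the Largest Sampling Error in a Histogram

Claude

*Autonomous unpublished manuscript*

**Summary.** Freedman and Diaconis found the joint limit law for the location and size of the largest excess of a histogram over its expectation. The location is normal, the size is double-exponential, and the two are independent. They assume that the density has a single, well-separated, locally quadratic peak, and that the sample size $k$ and cell width $h\to0$ satisfy $kh/(\log 1/h)^3\to\infty$. This paper gives a short, self-contained proof under the same assumptions. The only asymptotic result quoted is Stirling's formula.

## 1. Introduction

Let $k$ points be sampled independently from a density $f$ on the line. Suppose there are a point $x_0$ and a constant $\rho>0$ with

$$f(x_0+u)=f(x_0)\,[1-\rho^2u^2+o(u^2)]\quad\text{as }u\to0, \tag{1.1}$$

$$\sup\{f(x_0+u):|u|\ge\delta\}<f(x_0)\quad\text{for every }\delta>0. \tag{1.2}$$

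Thus $f$ peaks at $x_0$, and $2\rho^2=|f''(x_0)|/f(x_0)$ when the derivative exists. No further smoothness or tail condition is imposed.

Cut the line into cells of width $h$, in any position. Number them consecutively by the integers, so that cell $0$ contains $x_0$. Let $p_j$ be the probability of cell $j$, and $N_j$ the number of sample points in it. Put

$$M=\max_j\,(N_j-kp_j). \tag{1.3}$$

The maximum exists, because the terms sum to zero and only finitely many are positive. The histogram has height $N_j/kh$ on cell $j$, so $M/kh$ is its largest excess over its expectation.

Write $\ell=\log(1/h)$ and $m=khf(x_0)$. All limits are taken as

$$h\to0\quad\text{and}\quad m/\ell^3\to\infty. \tag{1.4}$$

Let $\Phi$ be the standard normal distribution function, and set

$$t(x)=\sqrt m\,\,[2\ell-2\log\ell+x]^{1/2}. \tag{1.5}$$

(1.6) **Theorem** (Freedman and Diaconis [7, (1.14)]). *Assume* (1.1), (1.2) *and* (1.4). *The probability that $M$ is attained at exactly one index $L$ tends to one. For all real $x$ and $y$,*

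$$P\{\rho\sqrt{2\ell}\,hL<y\ \text{ and }\ M<t(x)\}\to\Phi(y)\exp\Big\{-\frac1{2\rho}e^{-x/2}\Big\}.$$

The idea of the proof is as follows. Cells close to $x_0$ hold little of the total mass, so their counts can be treated as independent Poisson variables. The chance that such a cell has excess at least $t(x)$ then factors, asymptotically, as $c_je^{-x/2}$. So the cells behave like independent exponential clocks with rates $c_j$, and the largest excess belongs to the clock that rings first. Which clock rings first is independent of when it rings, and ties do not occur. This accounts for both the independence and the uniqueness in (1.6).

Section 2 gives the proof, and Sect. 3 applies it to peaks that are not quadratic. The bias of the histogram, treated separately in [7, Sect. 3], is outside the scope of this paper.

The original proof splits the cells into two zones, and that plan is kept here. For the cells near $x_0$, it invokes the general theorem on scaled multinomial variables which is the subject of Freedman [6]. The remote cells are divided into four classes, one of them further into infinitely many, and estimated by two different inequalities. I know of no other proof of (1.6). As reported in [7], the double-exponential limit for a normalized deviation goes back to Smirnov [10]. Maxima of identically distributed Poisson variables are studied by Anderson, Coles and Hüsler [1], and maxima of equiprobable multinomial counts by Bose, Dasgupta and Maulik [3].

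The devices used below are all known. Poisson approximation on a set of small mass appears in Diaconis and Freedman [4] and Reiss [9]; Dümbgen, Samworth and Wellner [5] give a sharper form of (1.9), also by bounding a likelihood ratio. The tilting in (2.7) is Cramér's method, in the form used by Bahadur and Ranga Rao [2]. Markov's inequality for $e^u-1-u$ is borrowed from work on matrix inequalities; see Minsker [8]. The clocks are the familiar link between double-exponential variables and choice probabilities; see Yellott [11].

The simplification comes from how these fit together. The inner zone is made to shrink, which removes the dependence between its cells. One tilting parameter then serves for every cell in both zones. As a result, [6] is not needed, nor is any joint tail estimate, and one inequality covers all the remote cells.

(1.7) **Notation.** Write $a\approx b$ if $a/b\to1$. Let $g_\mu(n)=e^{-\mu}\mu^n/n!$.

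Two facts about the Poisson distribution are recorded first.

(1.8) **Lemma.** *Let $\mu\to\infty$. If $n-\mu=o(\sqrt\mu)$, then $g_\mu(n)\approx(2\pi\mu)^{-1/2}$. Also, $\max_n g_\mu(n)\approx(2\pi\mu)^{-1/2}$.*

*Proof.* By Stirling's formula,
$$g_\mu(n)\approx(2\pi n)^{-1/2}\exp\{n-\mu+n\log(\mu/n)\},$$
and the exponent is $O((n-\mu)^2/n)=o(1)$. Since $g_\mu(n)/g_\mu(n-1)=\mu/n$, the maximum is at $n=\lfloor\mu\rfloor$. □

(1.9) **Lemma.** *Let $k\to\infty$, and let $J$ be a finite set of cells whose total probability $q$ tends to $0$. Let $Y_j$ be independent Poisson variables with means $kp_j$. Then, uniformly in the set $S$,*
$$P\{(N_j)_{j\in J}\in S\}-P\{(Y_j)_{j\in J}\in S\}\to0.$$

*Proof.* For counts $n_j$ with total $n\le k$, the multinomial formula can be written
$$P\{N_j=n_j\text{ for }j\in J\}=\frac{g_{k(1-q)}(k-n)}{g_k(k)}\,P\{Y_j=n_j\text{ for }j\in J\}.$$
By (1.8), the fraction is at most $1+o(1)$, uniformly in $n$. Summing over $S$ bounds the difference from above. Summing over the complement of $S$ bounds it from below. □

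## 2. The Proof of the Main Theorem

Estimates in this section are uniform in $j$ over the stated range, and in $x$ over bounded sets. Let

$$\text{zone I}=\{j:|hj|\le\ell^{-1/3}\},\qquad \text{zone II}=\{j:|hj|>\ell^{-1/3}\}.$$

Write $m_j=kp_j=m(1-\varepsilon_j)$. Then $\varepsilon_j\in[0,1]$ is the average of $1-f/f(x_0)$ over cell $j$, and every point of that cell is within $h$ of $x_0+hj$. By (1.1),

$$\varepsilon_j=[\rho^2+o(1)](hj)^2+O(h)=O(\ell^{-2/3})\quad\text{in zone I}. \tag{2.1}$$

By (1.1) and (1.2), there is a $b>0$ with $1-f(x_0+u)/f(x_0)\ge4b\min(u^2,1)$ for all $u$. So for small $h$,

$$\varepsilon_j\ge b\,\ell^{-2/3}\quad\text{in zone II}. \tag{2.2}$$

Now put
$$\theta=\sqrt{2\ell/m},\qquad \psi(u)=e^u-1-u.$$
Then $\theta\to0$, and $m\theta^3\to0$ by (1.4). Taylor expansion gives

$$m\psi(\theta)=\ell+o(1),\qquad \theta\,t(x)=2\ell-\log\ell+\tfrac12x+o(1). \tag{2.3}$$

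Hence, for all $j$,

$$\exp\{m_j\psi(\theta)-\theta\,t(x)\}\approx h\ell\,e^{-\ell\varepsilon_j}e^{-x/2}. \tag{2.4}$$

This estimate will be used in both zones.

Begin with zone I. There, let $Y_j$ be independent Poisson variables with means $m_j$, and define
$$c_j=\frac{h\sqrt\ell}{2\sqrt\pi}\,e^{-\ell\varepsilon_j},\qquad \Delta=\rho\sqrt{2\ell}\,h .$$
In this notation, $c_j=(2\rho)^{-1}(2\pi)^{-1/2}\Delta\,e^{-\ell\varepsilon_j}$, and (2.1) gives
$$\ell\varepsilon_j=[1+o(1)]\,\tfrac12(j\Delta)^2+o(1).$$
The points $j\Delta$ form a grid whose mesh tends to $0$ and whose range expands to the whole line. So sums of the $c_j$ over zone I are Riemann sums for the normal integral:

$$\sum_{j\Delta<y}c_j\to\frac{\Phi(y)}{2\rho}, \tag{2.5}$$

$$C=\sum_jc_j\to\frac1{2\rho},\qquad \max_jc_j\to0. \tag{2.6}$$

(2.7) **Lemma.** *In zone I,* $\;P\{Y_j-m_j\ge t(x)\}\approx c_je^{-x/2}$.

*Proof.* Let $n$ be the least integer with $n\ge m_j+t(x)$, and let $\mu=m_je^\theta$, so $\mu\approx m$. From the definition of $g$,
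$$g_{m_j}(r)=\exp\{m_j\psi(\theta)-\theta(r-m_j)\}\,g_\mu(r).$$
Summing over $r\ge n$,

$$P\{Y_j\ge n\}=\exp\{m_j\psi(\theta)-\theta(n-m_j)\}\sum_{i\ge0}e^{-\theta i}g_\mu(n+i). \tag{2.8}$$

Since $\theta\to0$, the factor before the sum is given by (2.4). To evaluate the sum, note that
$$n-\mu=[t(x)-m\theta]+\varepsilon_jm\theta-m_j\psi(\theta)+O(1).$$
After division by $\sqrt m$, the first three terms are $O(\ell^{-1/2}\log\ell)$, $O(\ell^{-1/6})$ and $O(\ell/\sqrt m)$. Thus $n-\mu=o(\sqrt m)$.

By (1.8), $\sqrt{2\pi m}\,g_\mu(n+i)$ is bounded for all $i$. It tends to $1$ uniformly for $0\le i\le\ell^{1/4}/\theta$, because $\ell^{1/4}/\theta=o(\sqrt m)$. The larger $i$ carry a fraction at most $\exp(-\ell^{1/4})$ of the total weight $\sum_ie^{-\theta i}\approx1/\theta$. So the sum in (2.8) is asymptotic to
$$\frac1{\theta\sqrt{2\pi m}}=\frac1{2\sqrt{\pi\ell}}.$$
Multiplying by (2.4) gives $c_je^{-x/2}$. □

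(2.9) **Lemma.** *The conclusions of* (1.6) *hold for $M^*=\max\{Y_j-m_j:j\in\text{zone I}\}$ and its location.*

*Proof.* Let $T_j$ be independent exponential variables with rates $c_j$. Then $e^{-c_jT_j}$ is uniform on $(0,1)$. Realize $Y_j$ as the least integer at which the Poisson$(m_j)$ distribution function exceeds $e^{-c_jT_j}$. With this construction, simultaneously for all $x$,

$$Y_j-m_j\ge t(x)\quad\text{if and only if}\quad T_j\le\tau_j(x), \tag{2.10}$$

where $\tau_j(x)=-c_j^{-1}\log P\{Y_j-m_j<t(x)\}$. By (2.6) and (2.7),

$$\tau_j(x)\to e^{-x/2},\quad\text{uniformly in $j$ and in bounded $x$}. \tag{2.11}$$

Let $T$ be the smallest of the $T_j$, let $L^*$ be its index, and let $T'$ be the second smallest. For $s,\delta\ge0$,

$$P\{L^*=j,\ T>s,\ T'>T+\delta\}=\int_s^\infty c_je^{-c_jv}e^{-(C-c_j)(v+\delta)}\,dv=\frac{c_j}{C}\,e^{-Cs}\,e^{-(C-c_j)\delta}. \tag{2.12}$$

By (2.10), the event $\{M^*<t(x)\}$ contains $\{T>\max_j\tau_j(x)\}$ and is contained in $\{T>\min_j\tau_j(x)\}$. Take $\delta=0$ in (2.12), sum over $j\Delta<y$, and use (2.5), (2.6) and (2.11):
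$$P\{L^*\Delta<y,\ M^*<t(x)\}\to\Phi(y)\exp\{-e^{-x/2}/2\rho\}.$$
The same holds with $y=\infty$.

It remains to show that $L^*$ is the only index attaining $M^*$, with probability tending to one. Fix $\delta>0$. By (2.12), the event $\{T\le1/\delta,\ T'>T+\delta\}$ has probability at least $1-e^{-C/\delta}-C\delta$. On this event, define $x$ by $e^{-x/2}=T+\delta/2$. This $x$ lies in a bounded interval depending only on $\delta$. So once $h$ is small, (2.11) gives
$$T<\tau_j(x)<T+\delta<T'\quad\text{for every }j.$$
By (2.10), $Y_j-m_j$ reaches $t(x)$ for $j=L^*$ and for no other $j$. Let $h\to0$, and then $\delta\to0$. □

Now consider zone II, working with the original counts.

(2.13) **Lemma.** *For each $x$,* $\;\sum_{j\in\text{zone II}}P\{N_j-m_j\ge t(x)\}\to0$.

*Proof.* Let $Z=N_j-m_j$. Since $N_j$ is binomial,
$$Ee^{\theta Z}=[1+p_j(e^\theta-1)]^k\,e^{-\theta m_j}\le e^{m_j\psi(\theta)}.$$
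Since $EZ=0$ and $e^v-1\le ve^v$,
$$E\psi(\theta Z)=Ee^{\theta Z}-1\le m_j\psi(\theta)\,e^{m_j\psi(\theta)}.$$
The function $\psi$ is nonnegative, and increasing on $(0,\infty)$. So Markov's inequality gives
$$P\{Z\ge t(x)\}\le m_j\psi(\theta)\cdot\frac{e^{m_j\psi(\theta)}}{\psi(\theta\,t(x))}.$$
By (2.3), the first factor is $O(p_j\ell/h)$, and $\psi(\theta\,t(x))\approx e^{\theta t(x)}$. By (2.4) and (2.2), the second factor is therefore $O(h\ell\exp\{-b\ell^{1/3}\})$. As $\sum p_j\le1$, the sum over zone II is $O(\ell^2\exp\{-b\ell^{1/3}\})$, which tends to $0$. □

*Proof of* (1.6). Zone I has total probability at most $f(x_0)(2\ell^{-1/3}+h)$, which tends to $0$. So (1.9) transfers (2.9) from the $Y_j$ to the $N_j$. That is, the theorem holds when the maximum is restricted to zone I.

If some cell of zone II equals or exceeds this restricted maximum, then for any $z$, either the restricted maximum is below $t(z)$ or some cell of zone II reaches $t(z)$. By (2.13), the upper limit of the chance of this is at most $\exp\{-e^{-z/2}/2\rho\}$. Let $z\to-\infty$. With probability tending to one, then, $M$ is attained only in zone I. □

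## 3. An Example

The quadratic shape of the peak served only to estimate the $\varepsilon_j$, so other shapes can be treated in the same way.

(3.1) *Example.* Keep (1.2) and (1.4). Fix positive $a$, $A$ and $B$. Let $V(u)=Au^a$ for $u\ge0$ and $V(u)=B|u|^a$ for $u<0$. In place of (1.1), assume
$$f(x_0+u)=f(x_0)\,[1-V(u)+o(|u|^a)]\quad\text{as }u\to0.$$
In place of (1.5), put $t(x)=\sqrt m\,[2\ell-(1+2/a)\log\ell+x]^{1/2}$. Let $K=\int_{-\infty}^\infty e^{-V(u)}du$. Then $L$ is unique with probability tending to one, and
$$P\{\ell^{1/a}hL<y,\ M<t(x)\}\to\frac1K\int_{-\infty}^ye^{-V(u)}du\cdot\exp\Big\{-\frac{K}{2\sqrt\pi}\,e^{-x/2}\Big\}.$$

*Proof.* Define zone I by $|hj|^a\le\ell^{-2/3}$. In this zone,
$$\varepsilon_j=[1+o(1)]V(hj)+O(h^{\min(a,1)})=O(\ell^{-2/3}),$$
and (2.2) holds outside it. The factor $h\ell$ in (2.4) becomes $h\ell^{1/2+1/a}$, which changes the bound in (2.13) only by a power of $\ell$. Lemma (2.7) holds with $\Delta=h\ell^{1/a}$ and $c_j=\Delta e^{-\ell\varepsilon_j}/(2\sqrt\pi)$. The Riemann sums in (2.5) now converge to $(2\sqrt\pi)^{-1}\int_{-\infty}^ye^{-V(u)}du$, and $C\to K/(2\sqrt\pi)$. The rest of Sect. 2 applies with these limits. □

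In particular, location and size are asymptotically independent even when $A\ne B$. This is consistent with Theorem (4.12) of [7], but corrects an informal remark made there after (4.9). The flatter side of the peak is more likely to hold the maximum, but learning which side holds it does not change the limit law of the size.
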